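# Exact High-SNR Cost of Interference Alignment in Symmetric Star Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a star interference channel, one user (the hub) interferes with $m\ge2$ others (the leaves), and the leaves interfere only with the hub. Kim, Chen and Vishwanath showed that Z-channel bounds are within one bit of capacity for three-user stars. We study how far this gap can be reduced. For identical leaves, fixed power and noise ratios, and a common leaf rate with degrees of freedom strictly between 0 and 1, we find the largest hub rate up to a term that vanishes at high SNR. For three users with equal powers and equal noise variances, the gap of the Z-channel region tends to exactly $\frac14\log_2\frac43\approx0.104$ bit per user. For three users with equal powers and the noisiest receiver at the hub, the worst-case gap lies between $0.5$ and $0.536$ bit per user.

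## I. Introduction

### A. Motivation

Kim, Chen and Vishwanath [1] approximated the capacity regions of five three-user Gaussian channels to within one bit. Their channel types 1, 2 and 3 are stars. Each of their outer bounds involves at most two users, so it assigns no cost to aligning two interferers at one receiver.

This is correct for degrees of freedom (DoF). At the level of constants, however, even a sum of aligned signals has more entropy than one summand. The transmitters can offset this loss by concentrating their power in a subspace. We determine exactly what remains of it at high SNR.

### B. Related Work

The star is closely related to the many-to-one channel. Bresler, Parekh and Tse [3] approximated the capacity region of that channel within a constant gap, and Zhu and Gastpar [4] obtained constant-gap and capacity results in some symmetric regimes. Its sum capacity is known under noisy interference [5], [6] and under further conditions [7]. To our knowledge, for fixed gains and $m\ge2$, the trade-off in which both hub and leaves have positive DoF was known only to within a constant.

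For two users with weak interference, a corner of the Z-channel region is known not to be achievable [8]. The loss that we find for equal noise variances has another cause, since there every two-user subchannel meets its bound exactly.

Our inner bound combines rate splitting [2], decoding of lattice sums [1], [3], [17], and partly overlapping time division in the spirit of Costa [9]. The outer bound is guided by the entropy growth of sums [10] and by Hochman's inverse theorem [11], which associates a subspace with most scales when that growth is small. The constants in [11] depend on the dimension, which here is the block length. We use instead a version of the Stam–Blachman argument [12] with correlated noises. Separating the linear and nonlinear parts of a score is a known device in this area; see [13].

### C. Main Results

The symmetric star channel is
$$
Y_0=X_0+X_1+\dots+X_m+Z_0,\qquad Y_i=X_i+X_0+Z_i,\quad 1\le i\le m .
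$$
The hub, user 0, has average power $\sigma P$ and noise variance 1. Each leaf has average power $P$ and noise variance $1/\rho$. For $m=2$ and $\sigma=1$, this is a type 3 channel of [1] if $\rho\ge1$, a type 2 channel if $\rho\le1$, and also a type 1 channel if $\rho=1$.

Let $R_0^*(\tau)$ be the largest achievable hub rate when the average leaf rate is $\frac\tau2\log P$. By symmetry and time sharing, the leaf rates may be taken equal. Define
$$
g(\tau)=\min_{1\le a\le m}\frac12\log\frac{\sigma+a}{a^\tau},\qquad
b(\tau)=\frac\tau2\log^+\rho+\frac{1-\tau}2\log^+\frac\rho m .
$$

**Theorem 1 (Trade-off to within a vanishing gap).** Fix $m\ge2$, $\sigma,\rho>0$ and $\tau\in(0,1)$. As $P\to\infty$,
$$
R_0^*(\tau)=\frac{1-\tau}{2}\log P+g(\tau)+b(\tau)+o(1).
$$
The same holds for the many-to-one channel obtained by deleting $X_0$ from $Y_1,\dots,Y_m$.

For $m=2$ and $\sigma=\rho=1$, the largest value of $R_0+R_i-\frac12\log_2P$, in bits, therefore has the following limit. Here $h_2$ is the binary entropy function.

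| Leaf DoF | Limit | Z-channel bound |
|---|---|---|
| $0<\tau\le 1/2$ | $1/2$ | $1/2$ |
| $1/2\le\tau\le 2/3$ | $h_2(\tau)/2$ | $1/2$ |
| $2/3\le\tau<1$ | $(\log_23-\tau)/2$ | $1/2$ |

In this channel, alignment is asymptotically free if and only if $\tau\le1/2$.

Next consider the general type 3 channel, with $m=2$, $\sigma=1$, hub noise variance $N_0=1$ and leaf noise variances $N_1,N_2\le1$. Put $C_k=\frac12\log(1+P/N_k)$ and $r=\frac12\log\frac{2P+1}{P+1}$. The tightest outer bound in [1] is
$$
\mathcal R_o=\{R\ge0:\ R_k\le C_k\ (k=0,1,2),\quad R_0+R_i\le C_i+r\ (i=1,2)\}.
$$
Let $\Gamma(P,N_1,N_2)$ be the least $\gamma\ge0$ such that $\big((R_k-\gamma)^+\big)_k$ is achievable for every $R\in\mathcal R_o$.

**Theorem 2 (Gap of the Z-channel region).** In bits,

(a) $\displaystyle\lim_{P\to\infty}\Gamma(P,1,1)=\tfrac14\log_2\tfrac43$;

(b) $\displaystyle\tfrac12\le\sup_{P>0,\ N_1,N_2\le1}\Gamma(P,N_1,N_2)\le\tfrac12\log_22.1<0.536$.

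Hence the one bit in [1, Theorem 2] cannot be replaced by any constant below half a bit.

### D. Paper Organization and Notation

Section II proves the outer bounds. Section III gives the inner bound that completes Theorem 1, and Section IV completes Theorem 2. Section V concludes.

Logarithms are natural unless marked otherwise, and $\log^+=\max\{0,\log\}$. The symbol $\preceq$ is the positive semidefinite order. $Z_\Sigma$ is a centered Gaussian vector with covariance $\Sigma$, independent of the inputs. $J(\cdot)$ is the Fisher information matrix. Constants in $O(\cdot)$ do not depend on $P$, the block length $n$, or the code.

## II. Capacity Outer Bounds

Giving $X_0$ to the leaf receivers can only enlarge the capacity region, so we work with the many-to-one channel. Let $X_0,\dots,X_m\in\mathbb R^n$ be the independent transmitted codewords. We may subtract their means. Put $S=X_1+\dots+X_m$ and $Y=X_0+S+Z_I$.

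### A. Preliminaries: Entropy Growth of a Sum

For $\Sigma\succ0$ and $c\ge1$, define
$$
F(\Sigma)=\frac1m\sum_{i=1}^m I(X_i;X_i+Z_\Sigma),\qquad G(\Sigma)=I(S;S+Z_\Sigma),
$$
$$
\Delta_c(\Sigma)=G(c\Sigma)-F(\Sigma),\qquad d_c(\Sigma)=F(\Sigma/c)-F(\Sigma).
$$
Write $\delta=\Delta_1$. This is the excess entropy of the sum at resolution $\Sigma$, and
$$
\delta(\Sigma)=\Delta_c(\Sigma/c)+d_c(\Sigma).\tag{1}
$$

Both $F$ and $G$ are nonincreasing in $\Sigma$. Since adding noise increases differential entropy, and by the power constraint,
$$
0\le d_c(\Sigma)\le\tfrac n2\log c,\qquad F(sI)\le\tfrac n2\log(1+P/s).\tag{2}
$$
Combining two observations with independent Gaussian noises adds their inverse covariances. Hence
$$
F(\Sigma)\le F(\Sigma')+F(\Sigma'')\quad\text{if }\ \Sigma^{-1}\preceq\Sigma'^{-1}+\Sigma''^{-1}.\tag{3}
$$

At a given $\Sigma$, let
$$
A=\frac1m\sum_i\Sigma^{1/2}J(X_i+Z_\Sigma)\Sigma^{1/2},\qquad D=I-A,\qquad E_c=A-c\,\Sigma^{1/2}J(S+Z_{c\Sigma})\Sigma^{1/2}.
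$$
Then $0\preceq D\preceq I$. By the matrix de Bruijn identity (see [14]), the derivatives at $t=0$ along $\Sigma^{1/2}(I+tB)\Sigma^{1/2}$, for symmetric $B$, are
$$
\dot F=-\tfrac12\operatorname{tr}(BD),\qquad \dot\Delta_c=-\tfrac12\operatorname{tr}(BE_c).\tag{4}
$$
Mutual information is concave in the SNR [15], so $c\mapsto F(\Sigma/c)$ is concave. Therefore
$$
d_c(\Sigma)\le\tfrac{c-1}2\operatorname{tr}D.\tag{5}
$$

**Lemma 1.** For $1\le c\le m$ we have $E_c\succeq0$. For $c_*=2m/(m+1)$ we have $E_{c_*}\succeq\frac16(D-D^2)$.

The cases $c=1$ and $c=m$ are classical. The second assertion says that $D$ is close to a projection whenever $E_{c_*}$ is small.

*Proof.* After multiplying all vectors by $\Sigma^{-1/2}$, we may assume $\Sigma=I$. Choose $\beta\in[0,1]$ with $1+(m-1)\beta=m/c$. Let $W_1,\dots,W_m$ be jointly Gaussian standard vectors, independent of the inputs, with $\mathbb E W_iW_j^T=\beta I$ for $i\ne j$.

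Put $W=\frac cm\sum_iW_i$. Then $\mathbb EWW^T=cI$ and $\mathbb EWW_i^T=I$. Thus $W-W_i$ is independent of $W_i$, and $\mathbb E[W_i|W]=W/c$.

Let $T=S+W$. The negative scores of $T$ and $X_i+W_i$ are
$$
\psi=\mathbb E[W|T]/c,\qquad \psi_i=\mathbb E[W_i|X_i+W_i].
$$
Put $A_i=J(X_i+W_i)=\mathbb E\psi_i\psi_i^T=\mathbb E\psi_iW_i^T$, so that $A$ is the average of the $A_i$. The vector $T-(X_i+W_i)$ is independent of $(X_i,W_i)$, and hence
$$
\mathbb E[\psi_i|T]=\mathbb E[W_i|T]=\psi .
$$
Define
$$
\eta_i=\psi_i-A_iW_i,\qquad \xi=\frac1m\sum_i\eta_i+\frac1cAW .
$$
Then $\mathbb E[\xi|T]=(I-A)\psi+A\psi=\psi$, so $J(T)\preceq\mathbb E\xi\xi^T$.

The vector $\eta_i$ has mean zero and covariance $A_i-A_i^2$, and it is uncorrelated with $W_i$. It is then uncorrelated with every $W_j$, because $W_j-\beta W_i$ is independent of $(X_i,W_i)$ for $j\neq i$.

Fix $x\in\mathbb R^n$. Put $\kappa_i=x^T(A_i-A_i^2)x$ and $\phi_i(W_i)=\mathbb E[x^T\eta_i|W_i]$. The Hermite expansion of $\phi_i$ has no terms of degree 0 or 1. For $i\ne j$, the vectors $\eta_i,\eta_j$ are independent given $(W_i,W_j)$. Mehler's formula gives
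$$
\mathbb E(x^T\eta_i)(x^T\eta_j)=\mathbb E\phi_i(W_i)\phi_j(W_j)\le\beta^2\sqrt{\kappa_i\kappa_j}\le\tfrac{\beta^2}2(\kappa_i+\kappa_j).
$$
Summing over all pairs and using $\frac1m\sum_iA_i^2\succeq A^2$, we obtain
$$
J(T)\preceq\frac{1+(m-1)\beta^2}{m}(A-A^2)+\frac1cA^2 .
$$
Since $A-A^2=D-D^2$, this rearranges to
$$
E_c\succeq\frac{(m-1)\beta(1-\beta)}{1+(m-1)\beta}\,(D-D^2).
$$
For $c=c_*$ we have $\beta=\frac12$, and the coefficient is $\frac{m-1}{2(m+1)}\ge\frac16$. ∎

By (4) and Lemma 1, $\Delta_c$ is nonincreasing in $\Sigma$ for every $c\in[1,m]$. It is nonnegative because $\Delta_c(t\Sigma)\to0$ as $t\to\infty$.

### B. Symmetric Star Channels

**Theorem 3.** Under the assumptions of Theorem 1,
$$
R_0^*(\tau)\le\frac{1-\tau}2\log P+g(\tau)+b(\tau)+O\big((\log P)^{-1/4}\big).
$$

*Proof.* Let $\bar R=\frac\tau2\log P$, $c=\min\{\max\{\rho,1\},m\}$ and $H=h(Y)-\frac n2\log(2\pi eP)$. Fano's inequality and the codebook sizes give
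$$
nR_0\le H+\tfrac n2\log P-G(I)+o(n),\qquad F(I/\rho)=n\bar R+o(n).
$$
By (2), for large $n$,
$$
F(I)=\tfrac{n\tau}2\log P+O(n).\tag{6}
$$
Also $F(I/\rho)\le F(I/c)+\frac n2\log^+(\rho/m)$. Hence
$$
n(R_0+\bar R)\le\tfrac n2\log P+\tfrac n2\log^+\tfrac\rho m+H-\Delta_c(I/c)+o(n).
$$
Put $\epsilon=(\log P)^{-1/4}$ and take $P$ large. Since $b(\tau)=\frac\tau2\log c+\frac12\log^+(\rho/m)$, it suffices to prove
$$
H-\Delta_c(I/c)\le n\left[g(\tau)+\tfrac\tau2\log c+O(\epsilon)\right].\tag{7}
$$

As $g\ge0$, we may assume $\Delta_c(I/c)\le H\le\frac n2\log(\sigma+m+1)$. Then $\delta(I)=O(n)$ by (1) and (2). By monotonicity,
$$
0\le\Delta_{c_*}(\Sigma)\le\delta(\Sigma)=O(n)\qquad\text{for all }\Sigma\succeq I.\tag{8}
$$

*Step 1: A resolution at which the leaf signals look discrete.* Put $L=\epsilon\log P=\epsilon^{-3}$ and $s_0=Pe^{-L}$. Let $\Sigma_*$ minimize
$$
\Psi(\Sigma)=F(\Sigma)+\epsilon^{-2}\Delta_{c_*}(\Sigma)+\tfrac{1-\epsilon}2\log\det\Sigma
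$$
over $\Sigma\succeq s_0I$. A minimizer exists, since $\Psi$ is continuous, its first two terms are nonnegative, and its last term tends to infinity with $\|\Sigma\|$ on this set.

Every direction $B\succeq0$ is feasible, so (4) gives, at $\Sigma_*$,
$$
D+\epsilon^{-2}E_{c_*}\preceq(1-\epsilon)I .
$$
Thus $D\preceq(1-\epsilon)I$ and $E_{c_*}\preceq\epsilon^2I$. By Lemma 1,
$$
\epsilon D\preceq D-D^2\preceq6\epsilon^2I .
$$
Now (5) gives $d_m(\Sigma_*)=O(\epsilon n)$. By (1) and the monotonicity of $\Delta_m$,
$$
\delta(\Sigma)\ge\delta(\Sigma_*)+d_m(\Sigma)-O(\epsilon n)\qquad\text{for all }0\prec\Sigma\preceq\Sigma_*.\tag{9}
$$

*Step 2: The cost of the large eigenvalues.* Let $k$ be the number of eigenvalues of $\Sigma_*$ that exceed $\epsilon P$. From $\Psi(\Sigma_*)\le\Psi(s_0I)$ and (8),
$$
F(s_0I)-F(\Sigma_*)\ge\tfrac{1-\epsilon}2\,k\,(L+\log\epsilon)-O(\epsilon^{-2}n)\ge\tfrac{kL}2-O(\epsilon Ln).
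$$
Let $M=\lceil L/\log m\rceil$. For $0\le j\le M$, form $\Sigma_j$ by replacing each eigenvalue $\mu$ of $\Sigma_*$ with $\min\{\mu,s_0m^j\}$. Then
$$
\Sigma_0=s_0I,\qquad \Sigma_j/m\preceq\Sigma_{j-1},\qquad \Sigma_M^{-1}\preceq\Sigma_*^{-1}+I/P .
$$
By (2) and (3),
$$
\sum_{j=1}^Md_m(\Sigma_j)\ge F(\Sigma_0)-F(\Sigma_M)\ge F(s_0I)-F(\Sigma_*)-\tfrac n2\log2 .
$$
Some $j$ therefore has $d_m(\Sigma_j)\ge\frac k2\log m-O(\epsilon n)$. Since $s_0I\preceq\Sigma_j\preceq\Sigma_*$, inequality (9) and the monotonicity of $\delta$ yield
$$
\delta(sI)\ge\delta(\Sigma_*)+\tfrac k2\log m-O(\epsilon n),\qquad1\le s\le s_0.\tag{10}
$$

*Step 3: The cost of the leaf rate.* Let $\langle\cdot\rangle$ denote the average over $s$, with $\log s$ uniform on $[0,\log s_0]$. For $c'\in[1,m]$, the integral of $F(sI/c')-F(sI)$ cancels except on two end intervals of length $\log c'$. So, by (2),
$$
\langle d_{c'}(sI)\rangle=\frac{\log c'}{\log s_0}\big[F(I)-F(s_0I)+O(n)\big]=\tfrac{n\tau}2\log c'+O(\epsilon n).\tag{11}
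$$
The second equality uses (6), $F(s_0I)=O(Ln)$ and $\log s_0=(1-\epsilon)\log P$.

Put $K=\max\{k,n\tau\}$. Averaging (9) at $\Sigma=sI$ with the help of (11), and also averaging (10), we get
$$
\langle\delta(sI)\rangle\ge\delta(\Sigma_*)+\tfrac K2\log m-O(\epsilon n).
$$
For $s\ge1$ we have $\Delta_c(I/c)\ge\Delta_c(sI/c)=\delta(sI)-d_c(sI)$. Using (11) again,
$$
\Delta_c(I/c)\ge\delta(\Sigma_*)+\tfrac K2\log m-\tfrac{n\tau}2\log c-O(\epsilon n).\tag{12}
$$

*Step 4: The output entropy.* Let $\Pi'$ extract the coordinates along the $k$ eigenvectors of $\Sigma_*$ counted in Step 2, and let $\Pi$ extract the other $n-k$ coordinates. For each leaf $i$, data processing gives
$$
\begin{aligned}
h(S+Z_{\Sigma_*})-h(X_i+Z_{\Sigma_*})&=I(S-X_i;\,S+Z_{\Sigma_*})\\
&\ge I\big(S-X_i;\,\Pi(X_0+S+Z_{\Sigma_*})\big)\\
&\ge h(\Pi Y)-h\big(\Pi(X_0+X_i+Z_{\Sigma_*})\big).
\end{aligned}
$$
The last step uses $\Sigma_*\succeq I$. Averaging over $i$ and using $h(Y)\le h(\Pi Y)+h(\Pi'Y)$,
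$$
h(Y)-\delta(\Sigma_*)\le\frac1m\sum_ih\big(\Pi(X_0+X_i+Z_{\Sigma_*})\big)+h(\Pi'Y).
$$

A $d$-dimensional vector $U$ satisfies $h(U)\le\frac d2\log(2\pi V)+\mathbb E\|U\|^2/(2V)$ for every $V>0$. Fix $a\in[1,m]$. Apply this bound with $V=(\sigma+a)P$ to the terms containing $\Pi$, and with $mV/a$ in place of $V$ to the last term. The second-moment terms add up to at most
$$
\frac1{2V}\Big[\mathbb E\|\Pi X_0\|^2+\frac am\mathbb E\|\Pi'X_0\|^2+\frac1m\sum_i\big(\mathbb E\|\Pi X_i\|^2+a\,\mathbb E\|\Pi'X_i\|^2\big)+n\epsilon P+n\Big].
$$
Since $a/m\le1\le a$, this is at most $n/2+O(\epsilon n)$. Hence
$$
H-\delta(\Sigma_*)\le\tfrac n2\log(\sigma+a)+\tfrac k2\log\tfrac ma+O(\epsilon n).\tag{13}
$$

Finally,
$$
k\log(m/a)-K\log m\le-K\log a\le-n\tau\log a .
$$
Combining (12) with (13) and minimizing over $a$ proves (7). ∎

### C. Channel Type 3 Near a Corner

**Theorem 4.** Let $m=2$ and $\sigma=1$, and fix $N_1=N_2=N\le\frac14$. Every achievable triple with $R_0\ge C_0-\log2$ satisfies, as $P\to\infty$,
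$$
R_0+\frac{R_1+R_2}4\le\frac14\log\frac{P^2}{4N(1-2N)}+O\Big(\frac1{\log P}\Big).
$$

*Proof.* Write $F(s)$, $G(s)$ and $Z_s$ when the covariance is $sI$. For $s\ge N$, put $s''=1+2s-4N$ and $s'=2s+s''$. Define
$$
\Theta(s)=h(S+Z_{s'})-\tfrac14\sum_{i=1}^2h(X_i+Z_s)-\tfrac12h(Z_{s''})
=G(s')-\tfrac12F(s)+\tfrac n4\log\frac{s'^2}{ss''}.
$$
By de Bruijn's identity,
$$
\tfrac12\,\frac{d\Theta}{ds}=\operatorname{tr}\Big[J(S+Z_{s'})-\tfrac1{16}\sum_{i=1}^2J(X_i+Z_s)-\tfrac14J(Z_{s''})\Big].
$$
Stam's inequality [12], [14] states that $\operatorname{tr}J(\sum_jU_j)\le\sum_j\lambda_j^2\operatorname{tr}J(U_j)$ for independent $U_j$ and $\sum_j\lambda_j=1$. With weights $(\frac14,\frac14,\frac12)$, it shows that $\Theta$ is nonincreasing. Since $s'^2\ge8ss''$, the inequality $\Theta(N)\ge\Theta(s)$ gives
$$
G(1)-\tfrac12F(N)\ge G(s')-\tfrac12F(s)+\tfrac n4\log\big(8N(1-2N)\big).\tag{14}
$$

Since $s'\ge1$,
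$$
h(Y)-h(Z_I)\le G(s')+\tfrac n2\log s'+I(X_0;X_0+S+Z_{s'}).
$$
Removing both leaves bounds the last term by $\frac n2\log(1+P/s')$. Removing one leaf, and averaging over the two choices, bounds it by $\frac n2\log(1+2P/s')-F(s')$. We use the mean of these two bounds.

By Fano's inequality, $nR_0\le h(Y)-h(Z_I)-G(1)+o(n)$ and $n(R_1+R_2)\le2F(N)+o(n)$. Together with (14), this gives
$$
n\Big(R_0+\frac{R_1+R_2}4\Big)\le\frac n4\log\frac{(P+s')(2P+s')}{8N(1-2N)}+\frac{F(s)-F(s')}2+o(n).
$$

The hypothesis on $R_0$ implies
$$
F(1)\le G(1)\le\tfrac n2\log(1+3P)-nR_0+o(n)=O(n).
$$
Hence some $s=5^j\in[1,\sqrt P]$ has $F(s)-F(5s)=O(n/\log P)$. For this $s$ we have $s'\le5s\le5\sqrt P$, and the claim follows. ∎

## III. Inner Bound: Symmetric Star Channels

**Theorem 5.** Let $w,p,u,v\ge0$, with $v=0$ if $\rho<1$. Put $Q=u+mv+\max\{1,1/\rho\}$. With hub power $w+u$ and leaf power $p+v$, the following rates are achievable in the star channel:
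$$
R_0=\frac12\log\Big(1+\frac w{mp+Q}\Big)+\frac12\log\Big(1+\frac u{mv+1}\Big),\qquad
R_i=\frac12\log^+\frac pQ+\frac12\log(1+\rho v).
$$

### A. Preliminaries: Lattice and Gaussian Codes

We use two known results.

- For every positive rate below $\frac12\log(p/Q)$, there are sequences of nested lattices $\Lambda\subset\Lambda'$ of that rate with the following properties [16]. The Voronoi cell of $\Lambda$ has second moment $p$ per dimension. It lies in a ball of radius $\sqrt{np(1+o(1))}$ and fills a fraction $e^{-o(n)}$ of that ball. Nearest-point decoding of $\Lambda'$ is reliable in white Gaussian noise of variance at most $Q$.
- Nearest-neighbor decoding of an i.i.d. Gaussian codebook of power $w$ achieves the rate $\frac12\log(1+w/Q')$ against independent noise whose empirical power converges to at most $Q'$ [18].

### B. Achievable Scheme

The hub sends the sum of an upper Gaussian codeword of power $w$ and a lower one of power $u$. Leaf $i$ sends the sum of a lattice signal $\mathbf x_i=[\mathbf t_i+\mathbf d_i]\bmod\Lambda$ and a Gaussian codeword of power $v$. Here $\mathbf t_i\in\Lambda'$ carries a message, and the dithers $\mathbf d_i$ are independent and uniform on the Voronoi cell of $\Lambda$. Layers of rate zero are omitted. We average errors over codebooks and dithers, and decode in this order.

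1. Every receiver decodes and removes the upper hub codeword. The $\mathbf x_i$ are independent, and their densities exceed the uniform density on the ball by a factor of at most $e^{o(n)}$. Their pairwise inner products are therefore $o(n)$ in probability. The remaining signals and noise have limiting power at most $mp+Q$.
2. The hub decodes $\sum_i\mathbf x_i$ as the nearest point of $\Lambda'+\sum_i\mathbf d_i$. Leaf $i$ decodes $\mathbf x_i$ in $\Lambda'+\mathbf d_i$. The residual noise is white Gaussian with variance at most $Q$. Each receiver removes what it decoded.
3. The hub decodes its lower codeword in noise of variance $mv+1$.
4. If $v>0$, leaf $i$ also decodes and removes that codeword, which is possible because $v+1/\rho\le mv+1$. It then decodes its own Gaussian codeword.

This proves Theorem 5. ∎

### C. The Gap

We now match Theorem 3. Let $a$ attain the minimum in $g(\tau)$. It is the point of $[1,m]$ nearest to $\sigma\tau/(1-\tau)$. Put
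$$
q=\sigma+a,\qquad \alpha=\max\Big\{\tau,\frac1{1+\sigma}\Big\},\qquad \omega=m\Big(\frac qa-\frac1\alpha\Big).
$$
There are three cases.

- If $\tau\le\frac1{1+\sigma}$, then $a=1$, $q=1/\alpha$ and $\omega=0$.
- If $\frac1{1+\sigma}\le\tau\le\frac m{m+\sigma}$, then $\alpha=\tau$, $q=\frac\sigma{1-\tau}$ and $\omega=0$.
- If $\tau\ge\frac m{m+\sigma}$, then $\alpha=\tau$, $q=\sigma+m$ and $\omega=\sigma+m-\frac m\tau\ge0$.

In each case $\tau\omega+(1-\alpha)q=\sigma$.

Let $\ell=\log P$. Put $v_*=\ell$ if $\rho>m$, and $v_*=0$ otherwise. We time-share among the following uses of Theorem 5. The last column is accurate up to $o(1)$.

| Time fraction | $(w,p,u,v)$ | $R_0+R_i$ |
|---|---|---|
| $\tau$, if $\rho\ge1$ | $(0,\,0,\,\omega P,\,P/\alpha)$ | $\frac12\log(\rho qP/a)$ |
| $\tau$, if $\rho<1$ | $(\omega P,\,P/\alpha,\,\ell,\,0)$ | $\frac12\log(qP/a)$ |
| $\alpha-\tau$ | $(0,\,P/\alpha,\,P/\ell,\,v_*)$ | $\frac12\log(P/\alpha)+\frac12\log^+(\rho/m)$ |
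| $1-\alpha$ | $(0,\,0,\,qP,\,v_*)$ | $\frac12\log(qP)+\frac12\log^+(\rho/m)$ |

The fraction $\alpha-\tau$ is positive only in the first case, where $1/\alpha=q$. The time averages are therefore
$$
R_0+R_i=\tfrac12\log P+g(\tau)+b(\tau)+o(1),\qquad R_i=\tfrac\tau2\log P+O(\log\log P).
$$
The average powers are $\sigma P+o(P)$ and $P+o(P)$. Running the scheme with $(1-o(1))P$ in place of $P$ meets the power constraints and changes the rates by $o(1)$.

To obtain exactly $R_i=\frac\tau2\log P$, time-share the schemes for $\tau-\eta$ and $\tau+\eta$. Let $P\to\infty$ and then $\eta\to0$, using the continuity of $g$ and $b$. These rates are also achievable in the many-to-one channel. With Theorem 3, this proves Theorem 1. ∎

## IV. Inner Bound: Channel Type 3

**Theorem 6.** Let $m=2$, $\sigma=1$, $N_1,N_2\le1$ and $0\le t\le P$. The following rates are achievable:
$$
R_0=\frac12\log\Big(1+\frac P{1+2t}\Big),\qquad
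R_i=\frac14\log\frac{1+3P}{1+2t+P}+\frac12\log\Big(1+\frac t{N_i}\Big).
$$

### A. Achievable Scheme

All codebooks are Gaussian. Each leaf sends a common codeword of power $P-t$ and a private codeword of power $t$.

The hub decodes both common codewords in noise of variance $1+2t+P$. The first term of $R_i$ is the symmetric capacity of this multiple-access channel. The hub then decodes its own codeword.

Leaf $i$ decodes its common codeword and then the hub codeword, each in no more noise than at the hub. Finally it decodes its private codeword. ∎

### B. The Gap

Every point of $\mathcal R_o$ is dominated by a convex combination of
$$
U=(C_0,\ C_1+r-C_0,\ C_2+r-C_0),\qquad U'=(r,\ C_1,\ C_2).
$$
The function $x\mapsto(x-\gamma)^+$ is convex and nondecreasing. So $\Gamma\le\gamma$ whenever $(U-\gamma)^+$ and $(U'-\gamma)^+$ are achievable.

*Upper bound in Theorem 2(b).* Put $t=0.55$ and $\gamma=\frac12\log(1+2t)$. Since $r<\gamma$, the point $(U'-\gamma)^+$ is achieved by silencing the hub. The same holds for $(U-\gamma)^+$ when $P\le2t$.

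For $P>2t$, use Theorem 6. The hub rate is at least $C_0-\gamma$. The private rate of leaf $i$ is at least $C_i-\frac12\log(P/t)$, so
$$
U_i-R_i\le\frac14\log\left[\frac4{3t^2}\cdot\frac P{P+\frac13}\cdot\frac{P(P+\frac12)^2(P+2.1)}{(P+1)^4}\right].
$$
The last factor is at most 1 by the inequality of arithmetic and geometric means. Also $4/(3t^2)<2.1^2$. Hence $U_i-R_i\le\gamma$.

*Lower bound in Theorem 2(b).* Fix $N_1=N_2=N\le\frac14$. Since $\Gamma<\log2$, the point $U-\Gamma$ is positive for large $P$. It is achievable and satisfies the hypothesis of Theorem 4. At this point,
$$
R_0+\frac{R_1+R_2}4=\frac14\log\frac{2P^2}N-\frac32\Gamma+o(1).
$$
Theorem 4 gives
$$
\liminf_{P\to\infty}\Gamma(P,N,N)\ge\tfrac16\log\big(8(1-2N)\big).
$$
As $N\to0$, the right side tends to $\frac12\log2$, which is half a bit.

*Lower bound in Theorem 2(a).* Let $N_1=N_2=1$ and fix $\tau\in(0,1)$. For large $P$, the segment from $U$ to $U'$ contains a point with leaf rates $\frac\tau2\log P+\Gamma$. Subtracting $\Gamma$ from each coordinate and applying Theorem 3 gives
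$$
\tfrac12\log(1+2P)-2\Gamma\le\tfrac12\log P+g(\tau)+o(1).
$$
Since $g(\tau)\to\frac12\log\frac32$ as $\tau\to1$, we obtain $\liminf\Gamma\ge\gamma_0$, where $\gamma_0=\frac14\log\frac43$.

*Upper bound in Theorem 2(a).* We have $r-\gamma_0\to\frac14\log3$. Theorem 6 with $t=0$ achieves hub rate $C_0$ and leaf rates $\frac14\log3-o(1)$. This dominates $U-\gamma_0$ up to $o(1)$.

For $U'$, choose $u$ with $\frac12\log(1+u)=\gamma_0$ and apply Theorem 5 with $(w,p,u,v)=(P-u,P,u,0)$. The leaf rates are $\frac12\log P-\gamma_0$. The hub rate tends to $\frac12\log\frac32+\gamma_0=\frac14\log3$. This is $U'-\gamma_0$ up to $o(1)$, so $\limsup\Gamma\le\gamma_0$. Theorem 2 is proved. ∎

## V. Conclusion

For symmetric star and many-to-one channels with fixed power and noise ratios, we found the constant term in the high-SNR trade-off between the hub rate and a common leaf rate, for every leaf DoF in $(0,1)$. The Z-channel region of [1] remains a positive distance from capacity even with equal noise variances. Its worst-case gap for channel type 3 is now known to within $0.036$ bit.

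We have not determined the constant term at boundary points with unequal leaf rates, or the exact value of the supremum in Theorem 2(b). The upper bound of $0.536$ bit is proved only for type 3. The best constant over all five types of [1] lies between half a bit and one bit.
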